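\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\EE}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Consistency and fluctuations for stochastic gradient\\ Langevin dynamics: a short proof without the diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
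Stochastic gradient Langevin dynamics (SGLD) estimates posterior expectations from noisy gradients, using step-sizes that decrease to zero. Teh, Thi\'ery and Vollmer showed that its weighted averages are consistent and obey a central limit theorem with three bias-variance regimes. Their proof passes through the ergodic theory of the Langevin diffusion, the Echeverr\'ia--Weiss theorem and a fourteen-term Taylor expansion.

We give a short, self-contained proof that needs none of these. It rests on one averaging inequality, a second order expansion in the step-size, and an integration by parts that identifies the target. The proof is written in every dimension, under the original assumptions, and covers test functions and gradient noise that are only measurable. It also corrects one coefficient in the formula for the asymptotic bias.
\end{abstract}

\tableofcontents

\section{Introduction}

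When a data set is large, a sampler that reads all of it at every iteration is of little use for Bayesian inference. The SGLD algorithm of \citet{welling2011bayesian} reads a small random part of the data instead, and relies on decreasing step-sizes to remove the resulting error. Its asymptotic justification is due to \citet{ttv}, cited below as TTV. Their Theorem 7 is a strong law of large numbers. Their main result, Theorem 8, builds on it to describe the bias and the Gaussian fluctuations of the estimator, and singles out the step-sizes $\delta_m\asymp m^{-1/3}$.

TTV adapt the method developed by \citet{lp} for exact drifts, which \citet{pr1,pr2} later extended to general Feller processes. In these works the limit of the empirical measures is found by showing that it is invariant for a continuous time process. Other analyses of SGLD use the Poisson equation directly, but prove different statements. \citet{chen} bound the bias and the mean squared error, taking moment bounds on the chain as a hypothesis. \citet{vzt} study a fixed step-size, and \citet{ni} prove a central limit theorem as a constant step-size tends to zero, for smooth dissipative drifts.

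In this paper we prove consistency (Theorem \ref{thm.lln}) and the fluctuation theorem (Theorem \ref{thm.clt}) from first principles. We keep the outline of \citet{lp}: tightness, identification of the limit, Poisson equation. The simplification comes from three changes.
\begin{itemize}
\item \emph{The diffusion is never constructed.} Its well-posedness, the Echeverr\'ia--Weiss theorem and the uniqueness of its invariant law are replaced by Gaussian smoothing and the Cauchy--Schwarz inequality (Lemma \ref{lem.ident}).
\item \emph{We expand in the step-size rather than in space.} Given the gradient estimate, one step is an exact heat flow with constant drift. The resulting identity \eqref{eq.expansion} has three terms. It replaces both the case analysis in TTV's proof of consistency and the fourteen-term expansion in their proof of the fluctuation theorem.
\item \emph{One inequality gives all the almost sure estimates.} Lemma \ref{lem.avg} yields tightness, the stationary equation and the extension to measurable functions, for all admissible weights at once.
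\end{itemize}
Beyond basic real analysis, we use only the convergence of $L^2$-bounded martingales, Kronecker's lemma and Prokhorov's theorem. The individual devices have precedents, which are credited where they appear.

Throughout, $|\cdot|$ is the Euclidean norm, $\Delta$ is the Laplacian and $\nu(f)=\int f\,d\nu$. The notation $A\lesssim B$ means $A\le CB$. The constant $C$ may change from line to line, but does not depend on the position, the iteration number or the step-size $t\in[0,\delta_1]$.

\section{Stochastic Gradient Langevin Dynamics}

Let $\pi$ be a positive, continuously differentiable probability density on $\RR^d$, and set
\[
b=\nabla\log\pi,\qquad \A f=\tfrac12\ip{b}{\nabla f}+\tfrac12\Delta f .
\]
The gradient estimate is a measurable function $G(x,\calU)=b(x)+H(x,\calU)$ of the position and of an auxiliary random variable $\calU$, with $\EE H(x,\calU)=0$. From a deterministic $\theta_0$, the algorithm iterates
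\[
\theta_k=\theta_{k-1}+\tfrac12\delta_k\,G(\theta_{k-1},\calU_k)+\delta_k^{1/2}\eta_k ,
\]
where the $\calU_k$ are copies of $\calU$, the $\eta_k$ are copies of $\eta\sim\Normal(0,I_d)$, and all these variables are independent. Let $\calF_k$ be generated by $(\calU_j,\eta_j)_{j\le k}$ and write $\EE_k=\EE[\,\cdot\mid\calF_k]$. For positive weights $\omega=(\omega_k)$, put
\[
\pi^\omega_m(f)=\frac1{\Omega_m}\sum_{k=1}^m\omega_k f(\theta_{k-1}),\qquad
\Omega_m=\sum_{k=1}^m\omega_k,\qquad T_m=\sum_{k=1}^m\delta_k .
\]
The SGLD estimator $\pi_m$ corresponds to $\omega=\delta$.

To describe a single step of size $t$ from $x$, we abbreviate $G=G(x,\calU)$ and set
\[
\xi_t=\tfrac12tG+\sqrt t\,\eta,\qquad Q_tf(x)=\EE f(x+\xi_t),\qquad P_tf(x)=\EE f(x+\sqrt t\,\eta).
\]
Thus $\EE_{k-1}f(\theta_k)=Q_{\delta_k}f(\theta_{k-1})$. A step is a random shift followed by the heat semigroup $P_t$:
\begin{equation}\label{eq.shift}
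Q_tf(x)=\EE\big[P_tf(x+tG/2)\big].
\end{equation}
For a fixed vector $g$, let $L_g=\frac12\ip{g}{\nabla}+\frac12\Delta$. Suppose that $f$ is $C^4$ and that its derivatives grow at most polynomially. By the heat equation, the first two derivatives of $t\mapsto P_tf(x+tg/2)$ are obtained on replacing $f$ by $L_gf$ and $L_g^2f$. Apply Taylor's formula in $t$, put $g=G$ and average. Since $\EE L_Gf(x)=\A f(x)$, we get
\begin{equation}\label{eq.expansion}
Q_tf(x)=f(x)+t\,\A f(x)+\int_0^t(t-s)\,\EE\big[(L_G^2f)(x+\xi_s)\big]\,ds
\end{equation}
whenever the last term converges absolutely. The vector $G$ is held fixed in $L_G^2$, so neither $b$ nor $H$ is differentiated.

\section{Assumptions and Stability Analysis}

The hypotheses below are Assumptions 1, 2 and 4 of TTV, except that we do not need their condition $\omega_k\to0$.

\subsection{Basic Assumptions}

\begin{assumption}\label{ass.steps}
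The step-sizes are positive and non-increasing, $\delta_k\to0$ and $T_k\to\infty$.
\end{assumption}

\begin{assumption}\label{ass.weights}
The weights satisfy $\Omega_k\to\infty$ and, with $r_k=\omega_k/\delta_k$,
\[
\sum_{k\ge1}\frac{|r_{k+1}-r_k|}{\Omega_k}<\infty,\qquad
\sum_{k\ge1}\frac{r_k^2\,\delta_k}{\Omega_k^2}<\infty .
\]
\end{assumption}

\begin{rem}\label{rem.weights}
If $(r_k)$ is non-increasing, both series converge by telescoping; for the second, use $r_k^2\delta_k/\Omega_k^2\le r_1(1/\Omega_{k-1}-1/\Omega_k)$ for $k\ge2$. Under Assumption \ref{ass.steps}, Assumption \ref{ass.weights} therefore holds for $\omega=\delta$, and also for $\omega=\delta^2$ when $\sum_k\delta_k^2=\infty$.
\end{rem}

\subsection{Stability}

\begin{assumption}\label{ass.lyap}
There are constants $\alpha,\beta>0$ and $p_H\ge2$, and a twice differentiable function $V:\RR^d\to[1,\infty)$ with bounded second derivatives and $V(x)\to\infty$ as $|x|\to\infty$, such that
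\[
\EE|H(x,\calU)|^{2p_H}\lesssim V^{p_H}(x),\qquad
|\nabla V|^2+|b|^2\lesssim V,\qquad
\tfrac12\ip{\nabla V}{b}\le\beta-\alpha V .
\]
\end{assumption}

We write $q=p_H/2\ge1$. The function $\sqrt V$ has a bounded gradient, so it is Lipschitz. Together with the bounds on $b$ and $H$, this gives, for $0\le p\le p_H$,
\begin{equation}\label{eq.basic}
V^p(x+y)\lesssim V^p(x)+|y|^{2p},\qquad \EE|\xi_t|^{2p}\lesssim t^p+t^{2p}V^p(x).
\end{equation}

\begin{lemma}[Stability]\label{lem.stab}
Let Assumptions \ref{ass.steps} and \ref{ass.lyap} hold.
\begin{enumerate}
\item[(i)] For $1\le p\le p_H$ and all small enough $t$, we have $Q_tV^p-V^p\le t\,(C-\frac\alpha2V^p)$.
\item[(ii)] $\sup_k\EE V^{p_H}(\theta_k)<\infty$, and $\EE|\theta_k-\theta_{k-1}|^2+\EE|V^q(\theta_k)-V^q(\theta_{k-1})|^2\lesssim\delta_k$.
\item[(iii)] $1+|x|^2\lesssim V(x)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app.stab}. Parts (i) and (ii) are the usual Lyapunov computation, as in \citet{lp} and TTV. Part (iii) turns moments of $V$ into polynomial moments.

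\subsection{Scope of the analysis}

The assumptions allow $H$ to be discontinuous in $x$, and the asymptotic bias involves its covariance. The fluctuation theorem as stated therefore needs a law of large numbers for measurable functions, whereas the argument of TTV, through Tietze's theorem, applies to continuous ones. One step of our proof of Theorem \ref{thm.lln} supplies this extension; it can be skipped when the test function and the covariance are continuous. As in TTV, the existence of a smooth solution of the Poisson equation is a hypothesis of Theorem \ref{thm.clt}. Their finite-horizon diffusion limit is a separate result, which we neither use nor reprove.

\section{Consistency}

The first lemma says that the drift of a process that is bounded below cannot be negative on average. It is a one-sided form of the summation by parts used by \citet{lp}.

\begin{lemma}[Averaging]\label{lem.avg}
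Let Assumption \ref{ass.weights} hold. Let $(X_k)$ be adapted and bounded below by a constant, with $\sup_k\EE|X_k|<\infty$ and $\EE(X_k-\EE_{k-1}X_k)^2\lesssim\delta_k$. If $F:\RR^d\to\RR$ satisfies
\[
\EE_{k-1}X_k-X_{k-1}\le\delta_k\,F(\theta_{k-1})
\]
for all $k$ from some fixed $k_0$ on, then $\liminf_m\pi_m^\omega(F)\ge0$ almost surely.
\end{lemma}

The variance condition holds as soon as $X_k$ is within $L^2$ distance $C\delta_k^{1/2}$ of some $\calF_{k-1}$-measurable variable.

To identify the limit, TTV invoke the Echeverr\'ia--Weiss theorem \citep[Chapter 4, Theorem 9.17]{ek} and the ergodicity of the diffusion \citep{rt}. Because $b$ is a gradient, a direct argument is available.

\begin{lemma}[Identification]\label{lem.ident}
Let Assumption \ref{ass.lyap} hold. If a probability measure $\nu$ satisfies $\nu(V)<\infty$ and $\nu(\A f)=0$ for all $f\in C_c^\infty(\RR^d)$, then $\nu=\pi$.
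\end{lemma}

This kind of uniqueness statement, and the idea of smoothing $\nu$ and testing against a log-density, go back to \citet{br}. Vanishing Fisher information is also how \citet{bcesz} prove convergence of the averaged laws of Langevin Monte Carlo. The two lemmas are proved in full in Appendices \ref{app.avg} and \ref{app.ident}.

\begin{theorem}[Consistency]\label{thm.lln}
Let Assumptions \ref{ass.steps} and \ref{ass.lyap} hold, and let the weights satisfy Assumption \ref{ass.weights}, as $\omega=\delta$ does. Let $\phi$ be measurable with $|\phi|\lesssim V^p$. Then $\pi_m^\omega(\phi)\to\pi(\phi)$ almost surely if $0\le p<p_H/2$, and in $L^1$ if $0\le p<p_H$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem.avg} three times. Each time, its moment conditions follow from Lemma \ref{lem.stab}(ii).

\medskip\noindent
{\bf Tightness.} Take $X_k=V^q(\theta_k)$ and $F=C-\frac\alpha2V^q$, as Lemma \ref{lem.stab}(i) allows. This gives a constant $\kappa$ such that, almost surely,
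\begin{equation}\label{eq.tight}
\limsup_m\pi^\omega_m(V)\le\limsup_m\pi^\omega_m(V^q)\le\kappa .
\end{equation}

\noindent
{\bf Weak convergence.} For $f\in C_c^\infty$ we have $|L_G^2f|\lesssim1+|G|^2$, so \eqref{eq.expansion} gives $|Q_tf-f-t\A f|\lesssim t^2V$. We may thus take $X_k=\pm f(\theta_k)$ and $F=\pm\A f+\epsilon V$, for any $\epsilon>0$. By \eqref{eq.tight}, $\pi_m^\omega(\A f)\to0$ almost surely.

Fix an outcome for which \eqref{eq.tight} holds and this convergence holds on a countable subset of $C_c^\infty$ that is dense for the $C^2$ norm. Then $(\pi_m^\omega)$ is tight. Any limit point $\nu$ has $\nu(V^q)\le\kappa$, and $\nu(\A f)=0$ on that subset. As $\nu(|b|)<\infty$, the same equation holds on all of $C_c^\infty$, and Lemma \ref{lem.ident} gives $\nu=\pi$. By Prokhorov's theorem, $\pi^\omega_m\to\pi$ weakly. Moreover $\pi(V^q)\le\kappa$.

\medskip\noindent
{\bf Measurable functions.} Let $f\ge0$ be bounded and measurable with compact support, and let $\|f\|$ be its norm in $L^{2d}(dx)$. We claim that, with $C$ independent of $f$,
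\begin{equation}\label{eq.krylov}
\limsup_m\pi_m^\omega(f)\le C\|f\|\qquad\text{almost surely.}
\end{equation}
This is a long-time form of Krylov's estimate; see \citet{zhang} for a discrete version on a bounded time interval. Define
\[
u_k=\sum_{j>k}\delta_{j+1}\,e^{-(T_j-T_k)}P_{T_j-T_k}f,
\qquad\text{so that}\qquad
P_{\delta_k}(\delta_{k+1}f+u_k)=e^{\delta_k}u_{k-1}.
\]
H\"older's inequality for the Gaussian kernel gives $|P_tf|+|\nabla P_tf|\le C(t^{-1/4}+t^{-3/4})\|f\|$ for all $t>0$. The function $e^{-t}(t^{-1/4}+t^{-3/4})$ is decreasing and integrable, and $\delta_{j+1}\le T_j-T_{j-1}$. Comparing the sum with the integral, we see that $u_k$ and its Lipschitz constant are at most $C\|f\|$, uniformly in $k$.

Take $X_k=(\delta_{k+1}f+u_k)(\theta_k)$. It is bounded, and $|X_k-u_k(\theta_{k-1})|\lesssim\delta_k+|\theta_k-\theta_{k-1}|$. By \eqref{eq.shift}, at $x=\theta_{k-1}$,
\[
\EE_{k-1}X_k=e^{\delta_k}\EE\big[u_{k-1}(x+\delta_kG/2)\big]\le u_{k-1}(x)+C\delta_k\|f\|\,V(x).
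\]
Since $X_{k-1}=\delta_kf(x)+u_{k-1}(x)$, Lemma \ref{lem.avg} applies with $F=C\|f\|V-f$. With \eqref{eq.tight}, this proves \eqref{eq.krylov}.

\medskip\noindent
{\bf Truncation.} Let $p<q$ and $\epsilon>0$. Choose $R$ with $|\phi|\one_{V>R}\le\epsilon V^q$. Since $C_c$ is dense in $L^{2d}(dx+\pi)$, we can write $\phi\one_{V\le R}=g+f$ with $g\in C_c$ and $\|f\|+\pi(|f|)\le\epsilon$. Use weak convergence for $g$, \eqref{eq.krylov} for $|f|$ and \eqref{eq.tight} for $\phi\one_{V>R}$. This gives $\limsup_m|\pi_m^\omega(\phi)-\pi(\phi)|\le C\epsilon$ almost surely, and the first assertion follows.

For bounded $\phi$, the convergence then also holds in $L^1$. By Lemma \ref{lem.stab}(ii), $\EE\pi^\omega_m(V^{p_H})\le C$; taking $\phi=\min(V^{p_H},R)$ and letting $R\to\infty$ shows that $\pi(V^{p_H})\le C$ too. If $p<p_H$, then $\phi$ is the sum of a bounded function and one dominated by $\epsilon V^{p_H}$, which gives the second assertion.
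\end{proof}

\section{Fluctuations, Bias and Central Limit Theorem}

The error of $\pi_m(\phi)$ has a random part of order $T_m^{-1/2}$ and a bias of order $S_m/T_m$. Their ratio is $\BB_m$, where
\[
S_m=\sum_{k=1}^m\delta_k^2,\qquad \BB_m=S_m/T_m^{1/2}.
\]
We read off both parts by applying \eqref{eq.expansion} to the solution of the Poisson equation. Working with the one-step mean is in the spirit of the weak error expansions of \citet{chen}, \citet{vzt} and \citet{pr2}.

\begin{theorem}[Fluctuations]\label{thm.clt}
Let Assumptions \ref{ass.steps} and \ref{ass.lyap} hold with $p_H\ge5$. Suppose that $\phi-\pi(\phi)=\A h$, where $h$ has a bounded fifth derivative. Put $\sigma^2=\pi(|\nabla h|^2)$ and $\mu=-\pi(\Psi)$, where
\begin{equation}\label{eq.psi}
\Psi(x)=\tfrac12\EE\big[L_G^2h(x)\big]
=\tfrac18\EE\ip{G}{\nabla^2h(x)\,G}+\tfrac14\ip{b(x)}{\nabla\Delta h(x)}+\tfrac18\Delta^2h(x).
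\end{equation}
\begin{itemize}
\item If $\BB_m\to0$, then $T_m^{1/2}\{\pi_m(\phi)-\pi(\phi)\}\to\Normal(0,\sigma^2)$ in distribution.
\item If $\BB_m\to\BB_\infty\in(0,\infty)$, then $T_m^{1/2}\{\pi_m(\phi)-\pi(\phi)\}\to\Normal(\BB_\infty\mu,\sigma^2)$ in distribution.
\item If $\BB_m\to\infty$, then $(T_m/S_m)\{\pi_m(\phi)-\pi(\phi)\}\to\mu$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Z_m=-T_m^{-1/2}\sum_{k=1}^m\delta_k^{1/2}\ip{\nabla h(\theta_{k-1})}{\eta_k}$. All three cases follow once we show that $Z_m\to\Normal(0,\sigma^2)$ in distribution and that
\begin{equation}\label{eq.master}
T_m\{\pi_m(\phi)-\pi(\phi)\}=T_m^{1/2}Z_m+S_m\,\mu+o\big(T_m^{1/2}+S_m\big)\qquad\text{in }L^1.
\end{equation}

\noindent
{\bf Remainder term.} Consider one step of size $t\le\delta_1$ from $x$, and let $\Lambda=1+|x|+|G|+|\eta|$. Then $|\xi_t|\lesssim\sqrt t\,\Lambda$, and $\EE\Lambda^{10}\lesssim V^5(x)$ by Lemma \ref{lem.stab}(iii). As $\nabla^5h$ is bounded, $|\nabla^nh|\lesssim\Lambda^{5-n}$ on the segment from $x$ to $x+\xi_t$, for $0\le n\le5$. Hence $|L_G^2h|\lesssim\Lambda^5$ and $|\nabla L_G^2h|\lesssim\Lambda^4$ on this segment, and
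\begin{equation}\label{eq.growth}
|h|+|\Psi|\lesssim V^{5/2},\qquad |\nabla h|^2\lesssim V^4 .
\end{equation}
Replacing $x+\xi_s$ by $x$ in \eqref{eq.expansion} changes $L_G^2h$ by at most $C\sqrt s\,\Lambda^5$. This gives the first bound below, and the first order Taylor formula gives the second:
\[
\big|Q_th-h-t\A h-t^2\Psi\big|\lesssim t^{5/2}V^{5/2},\qquad
\big|h(x+\xi_t)-h(x)-\sqrt t\,\ip{\nabla h(x)}{\eta}\big|\lesssim t\Lambda^5 .
\]
Along the chain, split the quantity in the second bound into its conditional mean and a martingale difference $D_k$:
\[
h(\theta_k)-h(\theta_{k-1})-\delta_k^{1/2}\ip{\nabla h(\theta_{k-1})}{\eta_k}
=\big\{\delta_k\A h(\theta_{k-1})+\delta_k^2\Psi(\theta_{k-1})+R_k\big\}+D_k .
\]
Since $\sup_k\EE V^5(\theta_k)<\infty$, the two bounds give $\EE|R_k|\lesssim\delta_k^{5/2}$ and $\EE D_k^2\lesssim\delta_k^2$. Summing over $k$,
\[
T_m\{\pi_m(\phi)-\pi(\phi)\}
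=T_m^{1/2}Z_m-S_m\,\pi_m^{\delta^2}(\Psi)+\Big[h(\theta_m)-h(\theta_0)-\sum_{k=1}^m(D_k+R_k)\Big].
\]
The $D_k$ are orthogonal, so the bracket has $L^1$ norm at most $C(1+S_m^{1/2}+\sum_{k\le m}\delta_k^{5/2})$. This is $o(T_m^{1/2}+S_m)$, because $\delta_k\to0$ and $T_m\to\infty$.

\medskip\noindent
{\bf Bias term.} If $S_m\to\infty$, then $\pi_m^{\delta^2}(\Psi)\to-\mu$ in $L^1$ by Theorem \ref{thm.lln}, Remark \ref{rem.weights} and \eqref{eq.growth}. Otherwise $S_m\{\pi_m^{\delta^2}(\Psi)+\mu\}$ is bounded in $L^1$, hence $o(T_m^{1/2})$. This proves \eqref{eq.master}.

\medskip\noindent
{\bf Fluctuation term.} The increments of $Z_m$ are conditionally Gaussian, so the classical characteristic function argument for martingales \citep[Chapter 3]{hh} reduces to an identity. For fixed $m$, let $v_k=(\delta_k/T_m)^{1/2}\nabla h(\theta_{k-1})$. By Theorem \ref{thm.lln} and \eqref{eq.growth}, $\sum_{k\le m}|v_k|^2=\pi_m(|\nabla h|^2)\to\sigma^2$ in probability. Let $\tilde v_k=v_k$ if $\sum_{j\le k}|v_j|^2\le\sigma^2+1$, and $\tilde v_k=0$ otherwise. Put
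\[
\tilde Z_m=-\sum_{k\le m}\ip{\tilde v_k}{\eta_k},\qquad W_m=\sum_{k\le m}|\tilde v_k|^2\le\sigma^2+1 .
\]
Then $\tilde Z_m=Z_m$ with probability tending to one, and $W_m\to\sigma^2$ in probability. As $\tilde v_k$ is $\calF_{k-1}$-measurable, successive conditioning gives $\EE\exp(i\lambda\tilde Z_m+\lambda^2W_m/2)=1$ for every real $\lambda$. By bounded convergence, $\EE e^{i\lambda Z_m}\to e^{-\lambda^2\sigma^2/2}$.
\end{proof}

For $\delta_m=(m_0+m)^{-a}$ with $0<a\le1$, the three cases are $a>1/3$, $a=1/3$ and $a<1/3$. The error scale $T_m^{-1/2}+S_m/T_m$ is smallest at $a=1/3$, where it is of order $m^{-1/3}$.

\begin{rem}\label{rem.compare}
Theorem \ref{thm.clt} differs from Theorem 8 in the arXiv version of TTV in three respects.
\begin{enumerate}
\item TTV also assume $|\nabla^nh|\lesssim V^{p_H}$ for $n\le4$, which is automatic by Lemma \ref{lem.stab}(iii). Their check of the Lindeberg condition uses in addition that $\nabla h$ is bounded; we do not need this.
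\item Their bias constant includes the factor $\BB_\infty$. We keep it separate, since it must be omitted in the third case.
\item For $d=1$, the last term of their bias formula is $\frac1{24}h^{(4)}$, where \eqref{eq.psi} has $\frac18h^{(4)}$. The term in their proof is $\frac1{24}h^{(4)}\eta^4$, and $\EE\eta^4=3$, so $\frac18$ is the correct coefficient.
\end{enumerate}
\end{rem}

\section{A Gaussian Illustration}

The last point can be checked by a separate computation. Take $\pi=\Normal(0,1)$, $H=0$, $\theta_0=0$ and $h(x)=x^4$, so that $\phi=\A h=6x^2-2x^4$ and $\pi(\phi)=0$. Then $\theta_k$ is a centred Gaussian variable whose variance $1+e_k$ obeys
\[
e_k=(1-\delta_k/2)^2e_{k-1}+\delta_k^2/4 .
\]
For $\delta_k=k^{-a}$ with $0<a<1/3$, this gives $e_k\sim\delta_k/4$, and so $\EE\phi(\theta_k)=-6e_k(1+e_k)\sim-\frac32\delta_k$. Formula \eqref{eq.psi} gives the same value, $\mu=-(\frac92-6+3)=-\frac32$. The coefficient $\frac1{24}$ would give $+\frac12$.

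\section{Conclusion}

The consistency and fluctuation theorems for SGLD can be proved by working with the chain and the heat kernel alone. The argument is short because it uses two features of the algorithm that the general theory of decreasing step schemes does not assume. The injected noise is Gaussian, which gives \eqref{eq.expansion}, \eqref{eq.krylov} and the limit law. The drift is a gradient, which gives Lemma \ref{lem.ident}. For schemes without these features, the framework of \citet{pr1,pr2} remains the appropriate tool.

\appendix

\section{Proof of Lemma \ref{lem.stab}}\label{app.stab}

{\bf Part (i).} Assumption \ref{ass.lyap} gives $|\nabla^2V^p|\lesssim V^{p-1}$. By Taylor's formula and \eqref{eq.basic}, for $t\le\delta_1$,
\begin{align*}
Q_tV^p-V^p&\le t\,pV^{p-1}(\beta-\alpha V)+C\,\EE\big[V^{p-1}|\xi_t|^2+|\xi_t|^{2p}\big]\\
&\le t\,\big(-\alpha V^p+CV^{p-1}+CtV^p\big).
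\end{align*}
Now $CV^{p-1}\le\frac\alpha4V^p+C'$, and $Ct\le\frac\alpha4$ for small $t$.

\medskip\noindent
{\bf Part (ii).} The last display shows inductively that $a_k=\EE V^{p_H}(\theta_k)$ is finite. For large $k$, part (i) gives $a_k\le(1-\alpha\delta_k/2)a_{k-1}+C\delta_k\le\max(a_{k-1},2C/\alpha)$, so $(a_k)$ is bounded. Next, $|\nabla V^q|\lesssim V^{q-1/2}$, so \eqref{eq.basic} gives
\[
\EE|\xi_t|^2+\EE|V^q(x+\xi_t)-V^q(x)|^2\lesssim\EE\big[V^{2q-1}(x)|\xi_t|^2+|\xi_t|^{4q}\big]\lesssim tV^{p_H}(x).
\]
Put $x=\theta_{k-1}$ and $t=\delta_k$, and take expectations.

\medskip\noindent
{\bf Part (iii).} We use the penalisation behind the variational principle of \citet{ekeland}. We have $\alpha V-\beta\le\frac12|\nabla V||b|\lesssim V|\nabla\sqrt V|$. So for some $c>0$, $|\nabla\sqrt V|>c$ outside the compact set $K=\{V\le2\beta/\alpha\}$. Given $x$, let $y$ minimise $\sqrt{V(y)}+c|y-x|$. Minimality forces $|\nabla\sqrt V(y)|\le c$, so $y\in K$. Comparing with the value at $x$ gives $\sqrt{V(x)}\ge c|x-y|$. Since $K$ is bounded and $V\ge1$, the claim follows. \qed

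\section{Proof of Lemma \ref{lem.avg}}\label{app.avg}

After adding a constant, we may assume $X_k\ge0$. With $D_k=X_k-\EE_{k-1}X_k$, the hypothesis reads $\omega_kF(\theta_{k-1})\ge r_k(X_k-X_{k-1})-r_kD_k$. Sum by parts and discard the term $r_mX_m\ge0$:
\[
\sum_{k=k_0}^m\omega_kF(\theta_{k-1})\ge-r_{k_0}X_{k_0-1}-\sum_{k=k_0}^m\big\{|r_{k+1}-r_k|X_k+r_kD_k\big\}.
\]
By Assumption \ref{ass.weights}, the series $\sum_k|r_{k+1}-r_k|X_k/\Omega_k$ has finite expectation and the martingale $\sum_kr_kD_k/\Omega_k$ is bounded in $L^2$. Both converge almost surely. Kronecker's lemma states that $\Omega_m^{-1}\sum_{k\le m}c_k\to0$ whenever $\sum_kc_k/\Omega_k$ converges and $\Omega_m\uparrow\infty$. The right-hand side is therefore $o(\Omega_m)$ almost surely. \qed

\section{Proof of Lemma \ref{lem.ident}}\label{app.ident}

Let $X\sim\nu$ be independent of $\eta$, and let $Y=X+\epsilon\eta$ with $0<\epsilon\le1$. The density $\rho$ of $Y$ is smooth and positive, and $s=\nabla\log\rho$ satisfies $s(Y)=-\EE[\eta\mid Y]/\epsilon\in L^2$. By \eqref{eq.basic}, $|b(X)|^2+|b(Y)|^2\lesssim V(X)+|\eta|^2$ uniformly in $\epsilon$, and the right-hand side is integrable.

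For $f\in C_c^\infty$, apply the hypothesis to the translates $f(\cdot+\epsilon z)$, average over $z\sim\Normal(0,I_d)$ and integrate by parts:
\begin{equation}\label{eq.orth}
0=\EE\big[\ip{b(X)}{\nabla f(Y)}+\Delta f(Y)\big]=\EE\ip{b(X)-s(Y)}{\nabla f(Y)} .
\end{equation}
The last expression vanishes for every $f\in C^1$ with $\nabla f(Y)\in L^2$. Indeed, we pass to compactly supported $f$ by mollification, then to bounded $f$ through $f\chi(\cdot/n)$ with $\chi\in C_c^\infty$ equal to one near the origin, and then to general $f$ through $n\tanh(f/n)$. In each case the gradients at $Y$ converge in $L^2$.

Take $f=\log(\rho/\pi)$, whose gradient is $w=s-b$. Then \eqref{eq.orth} reads $\EE|w(Y)|^2=\EE\ip{b(X)-b(Y)}{w(Y)}$. By Cauchy--Schwarz, the continuity of $b$ and dominated convergence,
\[
\EE|w(Y)|^2\le\EE|b(X)-b(Y)|^2\longrightarrow0\qquad\text{as }\epsilon\to0 .
\]
Since $\nabla(\rho/\pi)=w\rho/\pi$, every $g\in C_c^\infty$ satisfies
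\[
\int\frac{\nabla g}{\pi}\,d\nu=\lim_{\epsilon\to0}\int\nabla g\;\frac\rho\pi\,dx
=-\lim_{\epsilon\to0}\EE\Big[\frac{g(Y)}{\pi(Y)}\,w(Y)\Big]=0 .
\]
The locally finite measure $\nu(dx)/\pi(x)$ thus has zero distributional gradient, so it is a multiple of Lebesgue measure. As $\nu$ and $\pi$ both have mass one, $\nu=\pi$. \qed

\end{document}
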